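# A Short Proof of the Reliability Theorem for Error-Correcting Output Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Error-correcting output coding (ECOC) decides among $M$ categories by combining binary classifiers. For classifiers with independent Gaussian noise on their log-odds, Kumoi, Yagi, Kobayashi and Hirasawa (2026) bounded the excess error rate of ECOC from both sides and found its exact exponent for $n$-vs-rest codes. We give a simpler, self-contained proof of their main theorem, with the same constants. For $n$-vs-rest codes, the signal that separates two categories is the mean of one convex function. A single application of Jensen's inequality gives the uniform upper bound and shows that the second most probable category is the hardest competitor for every $M$. The exponent then follows by continuity. The argument also removes the assumption on the small posteriors from the theorem, and it gives the exponent of the Exhaustive Code when those posteriors tend to zero.

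## 1 Introduction

ECOC assigns a binary code word to each category, trains one classifier per coordinate, and selects the code word that best fits the outputs (Dietterich & Bakiri, 1995). Noise in the classifiers makes its error rate exceed that of the Bayes (MAP) classifier.

The main theorem of Kumoi et al. (2026, Theorem 1) describes this excess in three parts. A large minimum distance is sufficient to make it small, a large distance between the two most probable categories is necessary, and for $n$-vs-rest ($n$vR) codes the exponent has a closed form. Most of their proof concerns $n$vR codes and consists of three analyses. The first finds the extrema of the contribution of a pair of columns. The second estimates the signal against the runner-up $c_2$ from both sides. The third shows that the normalized signal against every other competitor diverges.

We replace these analyses by one identity, which writes the signal as the mean of a convex function $h$. (i) Jensen's inequality for the pair $(c_1,c_2)$ gives the constant in the upper bound (Section 4). (ii) The same inequality for the pair $(c_2,c_k)$ shows that no competitor is harder than $c_2$, so the others need no estimate (Section 4). (iii) The exponent is read off from the two endpoint values of $h$ (Section 6). Section 7 assembles the full theorem, and Section 8 compares the two proofs.

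**Related work.** The theorem is due to Kumoi et al. (2026), and the Gaussian formula for the pairwise error to Kumoi et al. (2023). Our reduction to pairwise errors and our bounds for general tables follow the short arguments of the former paper. Enclosing an error probability between one pairwise error and a union bound is classical (Gallager, 1968). The symmetry that exchanges two categories comes from Kumoi et al. (2021), who used it to show that noiseless $n$vR and Exhaustive codes reproduce the MAP decision. Kumoi (2026) views the separating columns as a sample with a symmetric distribution, and proves that noiseless product decoding preserves the order of the posteriors exactly for unions of $n$vR codes. The sign information behind (ii) is therefore known. Our contribution is the convex form of the signal, together with the use of that sign between two *competitors* in the noisy problem. Everything we need from these papers is proved below.

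## 2 Problem Setting

### 2.1 Code word tables

Let $c_1,\dots,c_M$ be the categories, $M\ge3$. A *code word table* is a matrix $W=(w_{ij})\in\{0,1\}^{M\times N}$ with distinct rows and distinct columns, each column having between $1$ and $M/2$ ones. A column splits the categories into two sides. The Hamming distance $d_{ik}$ counts the columns that separate $c_i$ from $c_k$, and $d_{\min}(c_1)\triangleq\min_{k\ne1}d_{1k}$.

**Definition 1 ($n$vR and symmetric tables).** For $1\le n\le M/2$, the *$n$vR code* has one column for each unordered split into sides of sizes $n$ and $M-n$. A table is *symmetric* if it is a concatenation of $n$vR codes for one or more values of $n$. The *Exhaustive Code* uses all values of $n$.

Exchanging two categories preserves the side sizes, so it permutes the splits of a symmetric table. In particular, all distances in such a table are equal. We write $d(n,M)$ for the distance of the $n$vR code. Then
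$$
d(n,M)=2\binom{M-2}{n-1}\ge 2(M-2)\qquad(n\ge2,\ M>2n). \tag{1}
$$

### 2.2 Noise model and decoder

Fix an input whose posteriors $\boldsymbol\theta$ satisfy $\theta_1>\theta_2\ge\dots\ge\theta_M>0$. For $\lambda>0$, we write $\boldsymbol\theta\in\Omega(\lambda)$ if $\theta_1-\theta_2\ge\lambda$. All probabilities are conditional on this input.

The noiseless classifier of column $j$ outputs $f_j^*(y)=\sum_{i:w_{ij}=y}\theta_i\in(0,1)$ for $y\in\{0,1\}$.

**Assumption 1.** The actual classifier outputs probabilities $f_j(0),f_j(1)$ with
$$
\ln\frac{f_j(1)}{f_j(0)}=\ln\frac{f^*_j(1)}{f^*_j(0)}+\varepsilon_j ,
$$
where the $\varepsilon_j\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the true category.

The decoder selects the index $\hat i$ that maximizes $g_i\triangleq\prod_jf_j(w_{ij})$. The noiseless score is $g_i^*\triangleq\prod_jf_j^*(w_{ij})$. Given the noise, the decoder is correct with probability $\theta_{\hat i}$, whereas the MAP classifier is correct with probability $\theta_1$. The *excess error rate* is therefore
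$$
\Delta=\mathbb E[\theta_1-\theta_{\hat i}].
$$
Let $E$ be the event that $g_k\ge g_1$ for some $k\ne1$.

We write $\phi$ for the standard normal density and $Q(x)=\int_x^\infty\phi(t)\,dt$. We use only the elementary bounds
$$
\phi(x+1)\le Q(x)\le e^{-x^2/2}\qquad(x\ge0). \tag{2}
$$
The first comes from integrating over $[x,x+1]$, and the second from $\phi(x+t)\le e^{-x^2/2}\phi(t)$ for $t\ge0$.

## 3 Pairwise Signals and the Excess Error Rate

Fix $i\ne k$, and choose uniformly at random one of the $d_{ik}$ columns that separate $c_i$ from $c_k$. We write $\langle\cdot\rangle$ for the mean over this choice. The side of $c_i$ has posterior mass $\theta_i+\alpha$ and the side of $c_k$ has mass $\theta_k+\beta$, where $\alpha,\beta\ge0$ are contributed by the other categories and
$$
\alpha+\beta=r\triangleq1-\theta_i-\theta_k .
$$
The remaining columns cancel in $g_i^*/g_k^*$, so the *signal per column* is
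$$
m_{ik}\triangleq\frac{\ln g_i^*-\ln g_k^*}{d_{ik}}
=\Bigl\langle\ln\frac{\theta_i+\alpha}{\theta_k+\beta}\Bigr\rangle. \tag{3}
$$

**Proposition 1 (Reduction to the signals).** For any table and any $\boldsymbol\theta\in\Omega(\lambda)$,
$$
\lambda P(E)\le\Delta\le P(E), \tag{4}
$$
$$
P(E)\ge Q\bigl(\sqrt{d_{12}}\,m_{12}/\sigma\bigr). \tag{5}
$$
If $0\le m\le m_{1k}$ for all $k\ne1$, then
$$
P(E)\le(M-1)\exp\Bigl(-\frac{m^2}{2\sigma^2}\,d_{\min}(c_1)\Bigr). \tag{6}
$$

*Proof.* By Assumption 1,
$$
\ln\frac{g_1}{g_k}=d_{1k}m_{1k}+\sum_j(w_{1j}-w_{kj})\varepsilon_j\sim\mathcal N(d_{1k}m_{1k},\,d_{1k}\sigma^2).
$$
Ties with $g_1$ thus have probability zero. So, almost surely, $\theta_1-\theta_{\hat i}$ lies in $[\lambda,1]$ on $E$ and vanishes outside $E$, which gives (4). Also $P(g_k\ge g_1)=Q(\sqrt{d_{1k}}\,m_{1k}/\sigma)$. The case $k=2$ gives (5). Summing over $k\neq1$ and using (2) gives (6). ∎

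## 4 Upper Bound: Sufficiency by Convexity

**Strategy.** By (6), we need a common lower bound on the signals $m_{1k}$. In a symmetric table, $\beta$ can be replaced by $\alpha$ in (3), and this makes the averaged function convex.

### 4.1 The signal of a symmetric table

**Lemma 1 (Convex form of the signal).** Let the table be symmetric, let $i\ne k$ satisfy $\theta_i\ge\theta_k$, and put $h(x)\triangleq\ln\frac{\theta_i+x}{\theta_k+x}$ for $x\in[0,r]$. Then
$$
m_{ik}=\langle h(\alpha)\rangle=\langle h(\beta)\rangle
\ \ge\ \ln\frac{1+(\theta_i-\theta_k)}{1-(\theta_i-\theta_k)}\ \ge\ 0. \tag{7}
$$

*Proof.* Exchanging $c_i$ and $c_k$ permutes the splits that separate them and interchanges $\alpha$ and $\beta$. Hence $\alpha$ and $\beta$ have the same distribution. In particular $\langle\ln(\theta_k+\beta)\rangle=\langle\ln(\theta_k+\alpha)\rangle$, so (3) gives both equalities. Moreover $\langle\alpha\rangle=r/2$. Since $h''(x)=(\theta_k+x)^{-2}-(\theta_i+x)^{-2}\ge0$, Jensen's inequality gives $m_{ik}\ge h(r/2)$, which is the logarithm in (7). ∎

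**Corollary 1 (The runner-up is the hardest competitor).** For a symmetric table, $\boldsymbol\theta\in\Omega(\lambda)$ and $k\ne1$,
$$
m_{1k}\ge m_{12}\ge\ln\frac{1+\lambda}{1-\lambda}>0. \tag{8}
$$

*Proof.* All distances are equal, so the definition in (3) gives $m_{1k}=m_{12}+m_{2k}$ for $k\ge3$. Apply (7) to the pairs $(2,k)$ and $(1,2)$. ∎

### 4.2 Bound on the excess error rate

Suppose that row 1 of $W$ is not zero. Let $n_{\min}$ be the least number of ones in a column with $w_{1j}=1$, and let $\omega$ be the sum of the $n_{\min}-1$ smallest posteriors.

**Proposition 2 (Upper bound).** For $\boldsymbol\theta\in\Omega(\lambda)$, we have $\Delta\le(M-1)e^{-\kappa d_{\min}(c_1)}$ in each of the following cases.

(a) The table is an $n$vR code, and
$$
\kappa=\kappa_2(\lambda,\sigma)\triangleq\frac1{2\sigma^2}\ln^2\frac{1+\lambda}{1-\lambda}.
$$

(b) The table has a nonzero first row, $\theta_1+\omega>1/2$, and
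$$
\kappa=\kappa_1(\theta_1,\omega)\triangleq\frac1{2\sigma^2}\ln^2\frac{\theta_1+\omega}{1-\theta_1-\omega}.
$$

*Proof.* Case (a) follows from (4), (6) and (8).

In case (b), the side of $c_1$ in every column has at least $n_{\min}$ categories. This holds by definition if $w_{1j}=1$, and otherwise that side has at least $M/2\ge n_{\min}$ categories. Its mass is therefore at least $\theta_1+\omega$, and the other side has mass at most $1-\theta_1-\omega$. By (3), $m_{1k}\ge\ln\frac{\theta_1+\omega}{1-\theta_1-\omega}>0$ for all $k\neq1$. Now apply (4) and (6). ∎

## 5 Lower Bound: Necessity from One Competitor

**Proposition 3 (Lower bound).** Let $B_2\triangleq\ln\frac{1-\theta_2}{\theta_2}$. For any table and any $\boldsymbol\theta\in\Omega(\lambda)$,
$$
\Delta\ge\lambda\,Q\bigl(\sqrt{d_{12}}\,B_2/\sigma\bigr)>0 .
$$

*Proof.* In a column separating $c_1$ from $c_2$, the side of $c_2$ has mass at least $\theta_2$, and the side of $c_1$ has mass at most $1-\theta_2$. So $m_{12}\le B_2$ by (3). Since $Q$ is positive and decreasing, (4) and (5) give the claim. ∎

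## 6 Tightness: the Exponent by Continuity

**Strategy.** By Corollary 1, both (5) and (6) are governed by $m_{12}$. It remains to find the limit of this one number.

**Definition 2 (Reliability function).** A sequence $\boldsymbol\theta^{(M)}\in\Omega(\lambda)$ is *admissible* if $\theta_1,\theta_2$ are fixed and $\theta_3\to0$ as $M\to\infty$. For fixed $n$, the *reliability function* of the $n$vR codes along this sequence is
$$
E_{\rm ECOC}\triangleq\lim_{M\to\infty}\frac{-\ln P(E)}{d(n,M)}.
$$

Kumoi et al. (2026) assume $\theta_i=O(1/M)$ for $i\ge3$, so their sequences are admissible.

**Proposition 4 (Value of the reliability function).** For fixed $n\ge2$ and every admissible sequence, the limit exists and
$$
E_{\rm ECOC}=\frac1{8\sigma^2}\ln^2\frac{\theta_1(1-\theta_2)}{(1-\theta_1)\theta_2}. \tag{9}
$$

*Proof.* Apply Lemma 1 to the pair $(1,2)$, for which $h$ and $r$ do not depend on $M$. Every column has a side with only $n$ categories, so $\gamma\triangleq\min(\alpha,\beta)\le(n-1)\theta_3\to0$, uniformly over the separating columns. Since $h$ is continuous on $[0,r]$,
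$$
2m_{12}=\langle h(\alpha)+h(\beta)\rangle=\langle h(\gamma)+h(r-\gamma)\rangle
\longrightarrow h(0)+h(r)=\ln\frac{\theta_1(1-\theta_2)}{(1-\theta_1)\theta_2}. \tag{10}
$$
For any symmetric table of distance $d$, (8) allows $m=m_{12}$ in (6). Together with (5) and (2), this gives
$$
\frac{m_{12}^2}{2\sigma^2}-\frac{\ln(M-1)}{d}
\ \le\ \frac{-\ln P(E)}{d}\ \le\
\frac12\Bigl(\frac{m_{12}}\sigma+\frac1{\sqrt d}\Bigr)^2+\frac{\ln\sqrt{2\pi}}{d}. \tag{11}
$$
For $d=d(n,M)$, both sides tend to the value in (9), by (1) and (10). ∎

## 7 Main Theorem and Two Consequences

**Theorem 1 (Kumoi et al., 2026, Theorem 1).** Let Assumption 1 hold and let $\boldsymbol\theta\in\Omega(\lambda)$.

1. **Sufficiency.** We have $\Delta\le(M-1)\exp(-\kappa\,d_{\min}(c_1))$. Here $\kappa=\kappa_1(\theta_1,\omega)$ for any table with a nonzero first row and $\theta_1+\omega>1/2$, and $\kappa=\kappa_2(\lambda,\sigma)$ for any $n$vR code. The distance $d_{\min}(c_1)$ can grow without bound only if $M$ does. Along any sequence of such tables, $\Delta\to0$ if $\kappa\,d_{\min}(c_1)-\ln(M-1)\to\infty$. For $n$vR codes with $n\ge2$, this occurs as $M\to\infty$, uniformly on $\Omega(\lambda)$.

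2. **Necessity.** Every table satisfies $\Delta\ge\lambda Q(\sqrt{d_{12}}\,B_2/\sigma)>0$. If $d_{12}\le D$, then $\Delta\ge\lambda Q(\sqrt D\,B_2/\sigma)$, whatever $N$ and $M$. For an equidistant table, the condition reads $d_{\min}(c_1)\le D$.

3. **Tightness.** For $n$vR codes with fixed $n\ge2$ and any admissible sequence, both $-\ln P(E)/d(n,M)$ and $-\ln\Delta/d(n,M)$ converge to
$$
\frac1{8\sigma^2}\ln^2\frac{\theta_1(1-\theta_2)}{(1-\theta_1)\theta_2}.
$$

*Proof.* Part 1 follows from Proposition 2, from $d_{\min}(c_1)\le N<2^M$, and from (1). Part 2 follows from Proposition 3, because $\theta_2<1/2$ gives $B_2>0$. Part 3 follows from Proposition 4, because $|\ln\Delta-\ln P(E)|\le\ln(1/\lambda)$ by (4). ∎

The proof of the theorem is now complete. The next two statements are by-products.

**Remark 1 (The small posteriors are arbitrary).** Part 3 holds even without $\theta_3\to0$. For $M>2n$, each $c_l$ with $l\ge3$ lies on the smaller side in a fraction $(n-1)/(M-2)$ of the columns separating $c_1$ from $c_2$. Hence $\langle\gamma\rangle\le(n-1)/(M-2)$, so $\gamma\to0$ in probability, and (10) follows by bounded convergence. This average already appears in Kumoi et al. (2026, Lemma 6). Their proof needs $\theta_i=O(1/M)$ for the competitors $k\ge3$, which Corollary 1 handles with no such condition.

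The coefficient of the exponent of the Exhaustive Code is listed as open in Table 1 of Kumoi et al. (2026). For admissible sequences it is the equality case of Jensen's inequality in Lemma 1.

**Corollary 2 (Exhaustive Code).** For the Exhaustive Code and any admissible sequence,
$$
\frac{-\ln\Delta}{2^{M-2}}\longrightarrow\frac1{2\sigma^2}\ln^2\frac{1+\theta_1-\theta_2}{1-\theta_1+\theta_2}.
$$

*Proof.* The columns separating $c_1$ from $c_2$ correspond to all subsets of the other categories. Thus $d=2^{M-2}$ and $\alpha=\sum_{l\ge3}b_l\theta_l$ with independent fair bits $b_l$. The mean of $\alpha$ is $r/2$, and its variance is $\frac14\sum_{l\ge3}\theta_l^2\le\theta_3/4\to0$. So $m_{12}=\langle h(\alpha)\rangle\to h(r/2)$. Now apply (11) and (4). ∎

## 8 Discussion: What Has Been Simplified

The table lists the steps of the original proof that are no longer needed. The numbering in the middle column is that of Kumoi et al. (2026).

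| Task | Original proof | Present proof |
|---|---|---|
| The constant $\kappa_2$ | Pair the columns, check $n=M/2$ separately, and maximize a rational function (Lemma 1, Proposition 4, Appendix A) | Jensen's inequality, for all $n$ at once |
| The competitors $k\ge3$ | Classify the subsets by whether they contain $c_2$, and prove a lower bound of order $\ln M$ on the signal per column (Appendix F) | $m_{1k}-m_{12}=m_{2k}\ge0$, by the same inequality |
| The limit of $m_{12}$ | Minimize the rational function, bound four logarithms, and average over subsets (Lemmas 4 and 6, Appendices B and E) | Continuity of $h$ at $0$ and $r$ |
| The lower Gaussian tail bound | The Mills-ratio inequality (Lemma 2) | Integration over a unit interval |

The identity $m_{12}=\langle h(\alpha)\rangle$ also explains why two constants appear for $n$vR codes. In a symmetric table, $\alpha$ takes values in $[0,r]$ and has mean $r/2$. Under these constraints, the mean of a convex function is smallest when $\alpha$ sits at the midpoint and largest when it sits at the endpoints. The midpoint gives $\kappa_2(\theta_1-\theta_2,\sigma)$, and the endpoints give $E_{\rm ECOC}$.

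The original paper contains further results outside its main theorem, including the sign and size of the $O(1/M)$ correction to $m_{12}$ and an extension to correlated noise. We have not reproved those.

## 9 Conclusion

We have proved all three parts of the main theorem of Kumoi et al. (2026) with their original constants. After the standard reduction to pairwise Gaussian errors, the statements about $n$vR codes rest on a single lemma: the signal is the mean of a convex function of the posterior mass that the other categories place on one side.
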